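\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\smartqed
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sol}{Sol}

\begin{document}
\title{The Maximum Number of Solutions to Generic Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Maximum Number of Solutions to Generic TCPs}
\institute{}
\maketitle

\begin{abstract}
We determine the maximum number of solutions to a generic tensor complementarity problem of any order $m$ and dimension $n$. It is $1+(m^n-1)/(m-1)$ if $m$ is even, and exactly $n-1$ less if $m$ is odd. Every smaller number also occurs. The proof gives the maximum number of symmetric Nash equilibria of a generic symmetric game as well, for all numbers of players and strategies. Positive definiteness, which forces uniqueness when $m=2$, lowers the maximum by only a bounded factor when $m\geq4$ is even. Finally, we show that genericity cannot be replaced by finiteness: for every $m\geq3$, there are problems whose solution sets are finite and exceed the B\'ezout number $m^n$ by a factor exponential in $n$.
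\keywords{tensor complementarity problem \and number of solutions \and B\'ezout bound \and symmetric game \and Nash equilibrium \and positive definite tensor}
\subclass{90C33 \and 14P10 \and 15A69 \and 91A06}
\end{abstract}

\section{Introduction}

Let $\A=(a_{i_1\dots i_m})$ be a real tensor of order $m\geq2$ and dimension $n\geq2$, and let $q\in\R^n$. The tensor complementarity problem (TCP, for short) given by these data asks for the points $x\in\R^n$ with
\begin{equation}\label{eq:cp}
x\geq0,\quad f(x)\geq0,\quad x_1f_1(x)=\dots=x_nf_n(x)=0,
\end{equation}
where
\[
f(x)=\A x^{m-1}+q,\qquad
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.
\]
The case $m=2$ is the linear complementarity problem \cite{cottle}. Allowing $f$ to be any polynomial mapping leads to the polynomial complementarity problem \cite{gowda}.

Much is known about the existence, uniqueness and boundedness of solutions \cite{bai,che,huangqi,song}. Finiteness of the solution set is studied in \cite{hieu2019,palpandi}. It is a generic property, and the number of connected components never exceeds $e(2e-1)^{5n}$, where $e=\max\{2,m-1\}$ \cite{hieu2019}. Qi and Huang \cite[Problem~4]{qihuang} asked about the number of solutions when there are finitely many.

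Hieu, Iusem, Schm\"olling and Takeda \cite{hist} approached this question through the class of $\D_0$ problems, for which the equations in \eqref{eq:cp} have finitely many complex solutions. They showed that a $\D_0$ problem of degree $m-1$ has at most $m^n$ solutions, and that some polynomial mapping reaches this number. For $m\geq3$, their mapping is not of the form $\A x^{m-1}+q$, so the maximum for tensor problems was left undetermined.

The same question arises in game theory, because the symmetric Nash equilibria of a symmetric game with $m$ players and $n$ strategies correspond to the nonzero solutions of a TCP. Gokhale and Traulsen \cite{gokhale} showed that the replicator equation of such a game has at most $(m-1)^{n-1}$ isolated interior rest points; see also \cite{celik}. Summing over the faces of the simplex gives the known bound
\begin{equation}\label{eq:S}
S(m,n):=\sum_{k=1}^n\binom nk(m-1)^{k-1}=\frac{m^n-1}{m-1}
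\end{equation}
on the number of isolated rest points, cf.\ \cite{altenberg,han}. This count uses equations only. A rest point on the boundary must also satisfy inequalities to be a Nash equilibrium, and the difficulty is to satisfy them on all faces at once. Games without symmetry illustrate the difference. The maximum number of totally mixed equilibria is known in every format \cite{mckelvey}, whereas the maximum number of all equilibria is known only in special formats \cite{ickstadt,kayser}.

In this paper, we solve the problem of Qi and Huang for generic TCPs, and in fact for all $\D_0$ TCPs. Put
\[
E(m,n):=\begin{cases}
\dfrac{m^n-1}{m-1} & \text{if $m$ is even},\\[3mm]
\dfrac{m^n-1}{m-1}-(n-1) & \text{if $m$ is odd}.
\end{cases}
\]
Our main result, Theorem~\ref{thm:main}, states that the possible numbers of solutions are exactly $0,1,\dots,E(m,n)+1$, and that each of them occurs on an open set of data. Correspondingly, the maximum number of symmetric Nash equilibria of a generic symmetric game is $E(m,n)$, see Theorem~\ref{thm:games}. The case $m=2$ is classical, and the case $n=2$ is a question about one univariate polynomial. To our knowledge, the general formula is new. The main work is the construction for odd $m$. It proceeds by successive small perturbations, a classical device in real algebraic geometry, and places the equilibria of all faces near the edges of the simplex.

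We then examine the role of the hypotheses. Bai, Huang and Wang \cite{bai} found that a TCP with a P-tensor may have more than one solution. Theorem~\ref{thm:pd} shows that even a positive definite tensor of even order $m\geq4$ can give more than $\frac38E(m,n)$ solutions. In the other direction, Theorem~\ref{thm:finite} shows that a finite solution set can have at least $2^{\lfloor(n-1)/55\rfloor}m^{n-1}$ points when $m\geq3$ and $n\geq56$. Hence, the bound $m^n$ of \cite{hist} fails by an exponential factor if the $\D_0$ condition is weakened to finiteness.

The paper is organized as follows. Section~\ref{sec:pre} collects notation and auxiliary facts. The upper bound is proved in Section~\ref{sec:upper}, and the extremal games are constructed in Section~\ref{sec:constr}. Section~\ref{sec:main} contains the counting theorems. The last section, Section~\ref{sec:finite}, deals with problems that are not $\D_0$.

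\section{Preliminaries}\label{sec:pre}

Throughout, $d:=m-1$ and $[n]:=\{1,\dots,n\}$. We write $e_1,\dots,e_n$ for the unit vectors and $\one$ for their sum. The support of $x$ is $\{i:x_i\neq0\}$, and $\R^I$, $\C^I$ are the spaces of vectors with support contained in $I\subseteq[n]$. We use the linear forms
\[
s_0:=0,\qquad s_i:=x_1+\dots+x_i,\qquad \sigma:=s_n,
\]
and the simplex $\Delta:=\{x\geq0:\sigma(x)=1\}$. A solution of a square system of equations is \textit{nondegenerate} if the Jacobian matrix is invertible at it.

\subsection{Tensor Complementarity Problems}

The mappings $x\mapsto\A x^d$ are exactly the $n$-tuples of forms of degree $d$. Those given by symmetric tensors are the gradients of the forms of degree $m$. The solution set of \eqref{eq:cp} is denoted by $\Sol(f)$. Following \cite{hist}, we say that $f$ is $\D_0$ if the set
\[
V(f):=\{x\in\C^n:x_1f_1(x)=\dots=x_nf_n(x)=0\}
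\]
is finite.

Let $\G$ be the set of tensors $\A$ such that, for every nonempty $I\subseteq[n]$, the forms $(\A x^d)_i$, $i\in I$, have no common zero in $\C^I\setminus\{0\}$. This condition depends only on the mapping $g(x)=\A x^d$, so we also write $g\in\G$. It is preserved when the components of $g$ are multiplied by nonzero numbers.

\begin{lemma}\label{lm:generic}
The set $\G$ is the complement of the zero set of a polynomial that does not vanish identically on the symmetric tensors. If $\A\in\G$, then $\A x^d+q$ is $\D_0$ for every $q\in\R^n$.
\end{lemma}

\begin{proof}
The resultant of $k$ forms in $k$ variables is a polynomial in their coefficients which vanishes if and only if the forms have a nontrivial common complex zero \cite[Chapter~3]{cox}. Take the product of these resultants over all $I$. It is nonzero at the symmetric tensor with $(\A x^d)_i=x_i^d$.

If $\A\in\G$, then the system $(\A x^d)_i+q_i=0$, $i\in I$, on $\C^I$ has no solution at infinity. It therefore has finitely many solutions. Every nonzero point of $V(f)$ solves one of these systems.\qed
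\end{proof}

Thus, $\G$ is open, dense and of full measure, both among all tensors and among the symmetric ones.

A point $x\in\Sol(f)$ with support $I$ is called \textit{regular} if $f_i(x)>0$ for $i\notin I$ and $x$ is a nondegenerate solution of the system $f_i=0$, $i\in I$, on $\R^I$. By the Implicit Function Theorem, regular solutions persist under small perturbations of $f$.

\subsection{Symmetric Games}

Consider a symmetric game with $m$ players and strategy set $[n]$, in which $a_{ii_2\dots i_m}$ is the payoff for playing $i$ against $i_2,\dots,i_m$. If all opponents use $x\in\Delta$, then strategy $i$ earns $g_i(x)=(\A x^d)_i$. Every $n$-tuple $g$ of forms of degree $d$ arises in this way, and we call $g$ itself a \textit{game}.

A point $x\in\Delta$ with support $I$ is a symmetric Nash equilibrium, or simply an \textit{equilibrium}, if
\[
g_i(x)=\lambda:=\max_{j\in[n]}g_j(x)\quad\text{for all } i\in I.
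\]
The number $\lambda$ is its \textit{value}. The equilibrium is \textit{regular} if $g_i(x)<\lambda$ for $i\notin I$ and the differentials at $x$ of the functions $g_i-g_j$ on $\R^I$, for $i,j\in I$, span a space of dimension $\#I-1$.

These conditions are invariant under positive scaling of $x$. By Euler's identity, the differentials in question vanish on the vector $x$. Hence, their rank can be computed either on the slice $\sigma=1$ or on a slice $x_b=1$ with $b\in I$. Regular equilibria persist under small perturbations of $g$. Adding one form $\psi$ of degree $d$ to all components of $g$ changes neither the equilibria nor their regularity, and adds $\psi(x)$ to the value of $x$.

The following correspondence is standard.

\begin{lemma}\label{lm:dict}
Let $g$ be a game, $\theta\in\{1,-1\}$ and $f=\theta\one-g$. Then $x\mapsto x/\sigma(x)$ is a bijection from $\Sol(f)\setminus\{0\}$ onto the set of equilibria of $g$ whose value has sign $\theta$.
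\end{lemma}

\begin{proof}
A nonzero point $x\geq0$ is a solution if and only if $g_i(x)\leq\theta$ for all $i$, with equality on the support of $x$. This means that $x/\sigma(x)$ is an equilibrium of value $\theta/\sigma(x)^d$. The value determines $\sigma(x)>0$ uniquely.\qed
\end{proof}

\subsection{Ratio Coordinates}\label{subsec:ratio}

Let $J\subseteq[n]$ be nonempty, $a=\min J$ and $M=J\setminus\{a\}$. For $\rho=(\rho_i)_{i\in M}$, put $\rho_a:=1$ and define $w(\rho)\in\R^J$ by
\[
w_i(\rho):=\rho_i\prod_{j\in M,\ j>i}(1-\rho_j),\qquad i\in J.
\]
By induction on $i\in J$, the point $x=\tau w(\rho)$ satisfies
\begin{equation}\label{eq:ratio}
s_i=\tau\prod_{j\in M,\ j>i}(1-\rho_j),\qquad x_i=\rho_is_i.
\end{equation}
In particular, $\sigma(w(\rho))=1$. The mapping $(\tau,\rho)\mapsto\tau w(\rho)$ is a diffeomorphism from $(0,\infty)\times(0,1)^M$ onto the set of nonnegative points with support $J$. Its inverse is given by $\tau=\sigma(x)$ and $\rho_i=x_i/s_i$.

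To a univariate polynomial $h$ of degree $d$ we associate the binary form $\widetilde h(u,v):=(u+v)^dh(u/(u+v))$. Then
\begin{equation}\label{eq:tilde}
\widetilde h(x_i,s_{i-1})=s_i^d\,h(\rho_i)\quad\text{whenever } x_i=\rho_is_i.
\end{equation}
Note that $\widetilde h(0,v)=h(0)v^d$ and $\widetilde h(u,0)=h(1)u^d$.

\section{An Upper Bound for $\D_0$ Problems}\label{sec:upper}

In this section, $f(x)=\A x^d+q$ is $\D_0$, and $N_I$ is the number of solutions with support $I$.

\begin{lemma}\label{lm:support}
The following statements hold:
\begin{itemize}
\item[\rm a)] $N_I\leq d^{\#I-1}$ for every nonempty $I\subseteq[n]$.
\item[\rm b)] If $N_{\{i\}}=1$, then $a_{i\dots i}\,q_i<0$.
\item[\rm c)] If $m$ is odd, $i\neq j$, $N_{\{i\}}=N_{\{j\}}=1$ and $q_iq_j>0$, then $N_{\{i,j\}}\leq d-1$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The set $Z=\{x\in\C^I:f_i(x)=0,\ i\in I\}$ is contained in $V(f)$. It is therefore finite, and B\'ezout's theorem gives $\#Z\leq d^{\#I}$. A solution $x$ with support $I$ yields the $d$ points $\zeta x\in Z$, where $\zeta^d=1$. Only one of them is nonnegative, so different solutions yield disjoint sets of points. Hence, $dN_I\leq d^{\#I}$.

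b) One has $a_{i\dots i}\alpha^d+q_i=0$ for some $\alpha>0$. If $q_i=0$, then $a_{i\dots i}=0$ and $\C e_i\subseteq V(f)$, which is impossible. So $q_i\neq0$, and the claim follows.

c) Let $\alpha e_i$ and $\beta e_j$, with $\alpha,\beta>0$, be solutions. The restriction $B$ of $f_i/q_i-f_j/q_j$ to $\C^{\{i,j\}}$ is a binary form of degree $d$, because the constant terms cancel. It is not the zero form. Indeed, otherwise $V(f)$ would contain the zero set in $\C^{\{i,j\}}$ of $f_i$, which is a nonconstant polynomial on this plane by b). Moreover,
\begin{equation}\label{eq:sign}
B(\alpha e_i)\,B(\beta e_j)=-\frac{f_j(\alpha e_i)\,f_i(\beta e_j)}{q_iq_j}\leq0.
\end{equation}
The solutions with support $\{i,j\}$ are zeros of $B$. They lie on different rays, since $f_i$ vanishes at most once on each ray when $q_i\neq0$. If there were $d$ of them, then $B=c\prod_{l=1}^d(x_i-\tau_lx_j)$ with $c\neq0$ and all $\tau_l>0$. As $d$ is even, this gives $B(e_i)B(e_j)=c^2\tau_1\cdots\tau_d>0$, contrary to \eqref{eq:sign}.\qed
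\end{proof}

\begin{proposition}\label{prop:upper}
One has $\#\Sol(f)\leq E(m,n)+1$. If all diagonal entries $a_{i\dots i}$ are positive, then $\#\Sol(f)\leq E(m,n)$.
\end{proposition}

\begin{proof}
By \eqref{eq:S} and Lemma~\ref{lm:support}\,a), the number
\[
L:=1+S(m,n)-\#\Sol(f)=(1-N_\emptyset)+\sum_{I\neq\emptyset}\big(d^{\#I-1}-N_I\big)
\]
is a sum of nonnegative terms. Let $u_+$ and $u_-$ count the indices $i$ with $N_{\{i\}}=1$ and, respectively, $q_i>0$ and $q_i<0$. By Lemma~\ref{lm:support}\,b), the singletons contribute $n-u_+-u_-$ to $L$, and $u_+=0$ if the diagonal is positive. If $u_->0$, then the origin is not a solution, so $N_\emptyset=0$.

Let $m$ be even. The first claim is $L\geq0$. If the diagonal is positive, then either $u_-=0$ and $L\geq n$, or $u_->0$ and $L\geq1$. This is the second claim.

Let $m$ be odd. Lemma~\ref{lm:support}\,c) gives
\[
L\geq(1-N_\emptyset)+n+\left[\binom{u_+}2-u_+\right]+\left[\binom{u_-}2-u_-\right].
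\]
Each bracket is at least $-1$, and it vanishes when its argument is zero. Hence, the sum of $1-N_\emptyset$ and the second bracket is nonnegative. We conclude that $L\geq n-1$, and that $L\geq n$ if $u_+=0$. These are the two claims.\qed
\end{proof}

\section{Construction of Extremal Games}\label{sec:constr}

This section shows that, for all $m$ and $n$, some game has $E(m,n)$ regular equilibria.

\subsection{Even Order}

\begin{proposition}\label{prop:even}
Let $m$ be even. There is a form $\Phi$ of degree $m$ such that the game $g=\nabla\Phi$ has $d^{\#I-1}$ regular equilibria with support $I$, for every nonempty $I\subseteq[n]$.
\end{proposition}

\begin{proof}
For $j\in[n-1]$, let $r_j$ be a monic polynomial of degree $d$ with $d$ simple roots in the interval $U_j=((j-1)/n,\,j/n)$. Since $d$ is odd, $r_j$ is negative to the left of $U_j$ and positive to the right of it. Let $\varphi_j$ be a primitive of $r_j$, and put
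\[
\Phi:=\sum_{j=1}^{n-1}\varepsilon^j\sigma^m\varphi_j(s_j/\sigma),\qquad\varepsilon>0.
\]
The operator $\partial_j-\partial_{j+1}$ sends $s_j$ to $1$ and every other $s_l$, including $\sigma$, to $0$. Therefore,
\begin{equation}\label{eq:diff}
g_j-g_{j+1}=\varepsilon^jr_j(s_j)\quad\text{on }\Delta.
\end{equation}

Let $I=\{i_1<\dots<i_k\}$. The points of $\Delta$ with support $I$ have the affine coordinates $0<t_1<\dots<t_{k-1}<1$, where
\[
s_j=0\ \ (j<i_1),\qquad s_j=t_l\ \ (i_l\leq j<i_{l+1}),\qquad s_j=1\ \ (j\geq i_k).
\]
By \eqref{eq:diff}, the equation $g_{i_l}=g_{i_{l+1}}$ reads
\[
r_{i_l}(t_l)+\sum_{i_l<j<i_{l+1}}\varepsilon^{j-i_l}r_j(t_l)=0.
\]
Choose $\varepsilon$ so small that each of these finitely many equations, for all $I$ and $l$, has $d$ simple roots in $U_{i_l}$. Any choice of one root for each $l$ is an increasing sequence. We thus obtain $d^{k-1}$ nondegenerate solutions of $g_{i_1}=\dots=g_{i_k}$ with support $I$.

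It remains to check the inequalities for $i\notin I$. By \eqref{eq:diff},
\begin{align*}
g_i-g_{i_1}&=\sum_{i\leq j<i_1}\varepsilon^jr_j(0)<0 &&\text{if } i<i_1,\\
g_i-g_{i_{l+1}}&=\sum_{i\leq j<i_{l+1}}\varepsilon^jr_j(t_l)<0 &&\text{if } i_l<i<i_{l+1},\\
g_i-g_{i_k}&=-\sum_{i_k\leq j<i}\varepsilon^jr_j(1)<0 &&\text{if } i>i_k.
\end{align*}
In the second line, we used that $t_l\in U_{i_l}$ lies to the left of $U_j$ for $j>i_l$.\qed
\end{proof}

\subsection{Odd Order}

Let $m$ be odd, so that $d$ is even. The preceding construction fails, because $r_j$ now has the same sign on both sides of its roots. Lemma~\ref{lm:support}\,c) shows that a loss is unavoidable on every edge of $\Delta$, endpoints included. We shall confine the whole loss to $n-1$ vertices.

The idea is as follows. On the face with support $I$, put $b=\max I$. We arrange that $\#I-2$ of the equations define $d^{\#I-2}$ curves, each of which runs close to an edge ending at $e_b$. The remaining equation cuts each curve $d$ times. Thus, the inequalities need to be verified only near the edges, where the next lemma controls all signs.

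\begin{lemma}\label{lm:edge}
Let $d$ be even. There exist forms $Q_1,\dots,Q_n$ of degree $d$, all positive at $e_1,\dots,e_n$, and numbers $T>0$, $\delta\in(0,1)$ with the following property. Let $j\in[n]$ and $2\leq b\leq n$, and let $w\in\Delta\cap\R^{[b-1]}$ have a coordinate that is at least $1-\delta$. Then $\tau\mapsto Q_j(\tau w+e_b)$ has $d$ simple roots in $(0,T)$, and at each of them
\[
Q_i(\tau w+e_b)>0\quad\text{for all } i\neq j.
\]
\end{lemma}

\begin{proof}
Take $1<c_1<\dots<c_{d/2}<2$ and write
\[
P(\tau):=\prod_{l=1}^{d/2}(\tau-c_l)(\tau-c_l^{-1})=\sum_{l=0}^d\pi_l\tau^l.
\]
Then $\pi_0=\pi_d=1$, and $P$ is positive outside $(1/2,2)$. The form
\[
Q(x):=\sum_{i=1}^nx_i^d+\sum_{a<b}\ \sum_{l=1}^{d-1}\pi_lx_a^lx_b^{d-l}
\]
satisfies $Q(\tau e_a+e_b)=P(\tau)$ whenever $a<b$. Define
\[
Q_j(x):=Q(4^jx_1,4^{2j}x_2,\dots,4^{nj}x_n).
\]
This form is positive at the unit vectors. For $a<b$, the polynomial
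\[
Q_j(\tau e_a+e_b)=4^{jbd}P\big(4^{-j(b-a)}\tau\big)
\]
has $d$ simple roots in the interval $4^{j(b-a)}\cdot(1/2,2)$ and is positive outside it. For fixed $a<b$, these $n$ intervals are pairwise disjoint and lie in $(0,T)$, where $T:=2\cdot4^{n^2}$. This proves the assertion for $w=e_a$. Simple roots depend continuously on the coefficients, so the assertion holds for all $w$ close to $e_a$. Since $w\in\Delta$ and $w_a\geq1-\delta$ imply $\|w-e_a\|_1\leq2\delta$, any sufficiently small $\delta$ will do.\qed
\end{proof}

Fix $\gamma\in(0,1/(1+T))$ with $(1-\gamma)^n\geq1-\delta$, choose distinct numbers $\gamma_1,\dots,\gamma_{d-2}$ in $(0,\gamma)$, and put
\[
h(\rho):=\rho(1-\rho)\prod_{l=1}^{d-2}(\rho-\gamma_l).
\]
This polynomial has $d$ simple roots, one equal to $1$ and the others in $[0,\gamma)$. It is positive on $(\gamma,1)$ and, since $d$ is even, negative outside $[0,1]$. For positive parameters $\eta_1,\dots,\eta_n$, consider the forms
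\[
p_i(x):=\eta_iQ_i(x)-\widetilde h(x_i,s_{i-1}),\qquad i\in[n].
\]
For $m=3$, they are simply $p_i=\eta_iQ_i-x_i(x_1+\dots+x_{i-1})$.

\begin{lemma}\label{lm:chain}
The parameters $\eta_i$ can be chosen so that the following holds. For every $I\subseteq[n]$ with $\#I\geq2$ and $b=\max I$, there are $d^{\#I-1}$ points $x\geq0$ with support $I$ and $x_b=1$ such that:
\begin{itemize}
\item[\rm a)] $x$ is a nondegenerate solution of the system $p_i=0$, $i\in I\setminus\{b\}$, in the variables $x_i$, $i\in I\setminus\{b\}$;
\item[\rm b)] $p_i(x)>0$ for all $i\notin I$;
\item[\rm c)] $p_b(x)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $I$, put $a=\min I$ and $M=I\setminus\{a,b\}$. We apply Subsection~\ref{subsec:ratio} to $J=I\setminus\{b\}$ and write
\[
x=\tau w(\rho)+e_b,\qquad \tau\in\R,\quad \rho=(\rho_i)_{i\in M}.
\]
The parameters are chosen in the order $\eta_n,\eta_{n-1},\dots,\eta_1$. Let $c\in[n+1]$, and suppose that the $\eta_i$ with $i\geq c$ have been fixed. Denote by $\Sigma(I,c)$ the following square system in $(\tau,\rho)$:
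\begin{align*}
Q_a(x)&=0,\\
s_i^d\,h(\rho_i)&=\eta_iQ_i(x) &&(i\in M,\ i\geq c),\\
h(\rho_i)&=0 &&(i\in M,\ i<c).
\end{align*}
We call a solution \textit{admissible} if it is nondegenerate and
\begin{itemize}
\item[(i)] $0<\tau<T$, and $Q_i(x)>0$ for all $i\in[n]\setminus\{a\}$;
\item[(ii)] $0<\rho_i<1$ for all $i\in M$ with $i\geq c$;
\item[(iii)] $p_b(x)<0$ in case $b\geq c$.
\end{itemize}
We prove by descending induction on $c$ that the parameters can be chosen so that $\Sigma(I,c)$ has at least $d^{\#I-1}$ admissible solutions for every $I$.

Let $c=n+1$. There are $d^{\#I-2}$ ways to choose a root $\rho_i$ of $h$ for each $i\in M$, and each of them gives $w(\rho)\in\Delta\cap\R^{[b-1]}$. Recall that $\rho_a=1$, and let $i$ be the largest index in $J$ with $\rho_i=1$. All later ratios lie in $[0,\gamma)$, so
\[
w_i(\rho)\geq(1-\gamma)^n\geq1-\delta.
\]
By Lemma~\ref{lm:edge}, the equation $Q_a(x)=0$ has $d$ simple roots $\tau$, and they satisfy (i). The Jacobian matrix is triangular, with the nonzero diagonal entries $\partial Q_a(x)/\partial\tau$ and $h'(\rho_i)$, $i\in M$. Conditions (ii) and (iii) are void. This gives $d^{\#I-1}$ admissible solutions.

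Now let $c\leq n$, and select $d^{\#I-1}$ admissible solutions of $\Sigma(I,c+1)$ for each $I$. There are three cases.

If $c\notin M\cup\{b\}$, then neither the system nor the conditions change.

If $c=b$, then the system does not change, but (iii) must be checked. Since $s_{b-1}=\tau$, we have
\[
p_b(x)=\eta_bQ_b(x)-(1+\tau)^d\,h\Big(\frac1{1+\tau}\Big).
\]
By (i), the argument of $h$ lies in $(\gamma,1)$, where $h$ is positive. Hence, (iii) holds for all small $\eta_c>0$.

If $c\in M$, then $s_c>0$ at the selected solutions, by \eqref{eq:ratio}, (i) and (ii). Multiplying the equation $h(\rho_c)=0$ by $s_c^d$ therefore keeps them nondegenerate. The resulting system is $\Sigma(I,c)$ with $\eta_c=0$. By the Implicit Function Theorem, for small $\eta_c>0$ the selected solutions move to distinct nondegenerate solutions of $\Sigma(I,c)$, and all strict inequalities already obtained are preserved. The only new requirement is $0<\rho_c<1$. It follows from
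\[
h(\rho_c)=\eta_cQ_c(x)/s_c^d>0,
\]
because $h\leq0$ outside $(0,1)$.

Only finitely many sets $I$ and solutions are involved, so one value of $\eta_c$ serves for all of them. This completes the induction.

For $c=1$, the admissible solutions lie in $(0,\infty)\times(0,1)^M$, where $(\tau,\rho)$ are coordinates on the nonnegative points with support $I$ and $x_b=1$. On $\R^I$, one has $s_{a-1}=0$ and hence $p_a=\eta_aQ_a$. Together with \eqref{eq:tilde}, this shows that $\Sigma(I,1)$ is the system in a), up to nonzero constant factors. For $i\notin I$, one has $x_i=0$, so $p_i(x)=\eta_iQ_i(x)>0$ by (i). Finally, c) is (iii).\qed
\end{proof}

\begin{proposition}\label{prop:odd}
Let $m$ be odd. There is a game for which $e_n$ is a regular equilibrium and which has $d^{\#I-1}$ regular equilibria with support $I$ whenever $\#I\geq2$. In particular, it has at least $S(m,n)-n+1=E(m,n)$ regular equilibria.
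\end{proposition}

\begin{proof}
Take the forms of Lemma~\ref{lm:chain} and put $g_i:=-\varepsilon^ip_i$, where $\varepsilon>0$. Let $\#I\geq2$ and $b=\max I$. On the slice $x_b=1$ of $\R^I$, the equations $g_i=g_b$ read
\[
p_i=\varepsilon^{b-i}p_b,\qquad i\in I\setminus\{b\}.
\]
For $i\notin I$, the inequality $g_i<g_b$ reads
\[
p_i>\varepsilon^{b-i}p_b\quad\text{if } i<b,\qquad\qquad
\varepsilon^{i-b}p_i>p_b\quad\text{if } i>b.
\]
At $\varepsilon=0$, the points of Lemma~\ref{lm:chain} are nondegenerate solutions of the displayed equations, and they satisfy the displayed inequalities by b) and c). For small $\varepsilon>0$, the Implicit Function Theorem therefore yields $d^{\#I-1}$ points which, after division by $\sigma$, are distinct regular equilibria with support $I$.

Finally, $p_i(e_n)=\eta_iQ_i(e_n)>0$ for $i<n$. Hence, $g_i(e_n)<g_n(e_n)$ for small $\varepsilon$, and $e_n$ is a regular equilibrium.\qed
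\end{proof}

\section{The Number of Solutions to $\D_0$ Problems}\label{sec:main}

\subsection{The Exact Maximum}

\begin{theorem}\label{thm:games}
Every game $g\in\G$ has at most $E(m,n)$ equilibria. There is a nonempty open subset of $\G$ on which the number of equilibria is exactly $E(m,n)$ and all of them are regular. If $m$ is even, this subset contains games given by symmetric tensors.
\end{theorem}

\begin{proof}
Let $g\in\G$. By Lemma~\ref{lm:generic}, the game $g+C\sigma^d\one$ belongs to $\G$ for all but finitely many $C\in\R$. Choose such a $C$ so large that all components of this game are positive on $\Delta$. Then $f=\one-g-C\sigma^d\one$ is $\D_0$. By Lemma~\ref{lm:dict}, its solutions are the origin and one point for each equilibrium of $g$. The bound now follows from Proposition~\ref{prop:upper}.

The games with at least $E(m,n)$ regular equilibria form an open set. By Propositions~\ref{prop:even} and~\ref{prop:odd}, this set is nonempty, and it contains a gradient mapping if $m$ is even. By Lemma~\ref{lm:generic}, its intersection with $\G$ has the required properties.\qed
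\end{proof}

\begin{theorem}\label{thm:main}
Let $m,n\geq2$, and consider the TCPs of order $m$ and dimension $n$. The following statements hold:
\begin{itemize}
\item[\rm a)] The maximum number of solutions to a $\D_0$ problem is $E(m,n)+1$. For each $k\in\{0,1,\dots,E(m,n)+1\}$, there is a nonempty open subset of $\G\times\R^n$ on which the problem has exactly $k$ solutions.
\item[\rm b)] Among the $\D_0$ problems whose tensor has positive diagonal entries, the maximum is $E(m,n)$. It is attained by a tensor all of whose entries are positive.
\item[\rm c)] If $m$ is even, both maxima are attained by symmetric tensors.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are given by Proposition~\ref{prop:upper}. Let $g$ belong to the open set of Theorem~\ref{thm:games}. Write $E=E(m,n)$, and denote the equilibria of $g$ by $y^1,\dots,y^E$ and their values by $\lambda_1,\dots,\lambda_E$.

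a) If all entries of $\A$ and $q$ are negative, there is no solution. This settles $k=0$. Let $k\geq1$. Since the points $y^j$ are distinct, there is a linear form $\ell$ for which the numbers $\lambda_j+\ell(y^j)$ are distinct. After adding a multiple of $\sigma$ to $\ell$, we may assume that exactly $k-1$ of these numbers are positive and the others are negative. They are the values of the equilibria of the game $g':=g+\ell\sigma^{d-1}\one$.

Let $(\A,q)\in\G\times\R^n$ be such that $\A x^d$ is close to $-g'$ and $q$ is close to $\one$. Such pairs form a nonempty open set. Dividing the $i$th component of $\A x^d+q$ by $q_i>0$ does not change the solution set, and it gives a mapping $\one-g''$ with $g''\in\G$ close to $g'$. The game $g''$ has $E$ regular equilibria close to the $y^j$, and exactly $k-1$ of them have positive value. By Theorem~\ref{thm:games}, it has no other equilibria. By Lemma~\ref{lm:dict}, the problem has exactly $k$ solutions, the origin included.

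b) For large $C$, the mapping $C\sigma^d\one-g$ is given by a tensor in $\G$ with positive entries, and all equilibria of $g-C\sigma^d\one$ have negative value. By Lemma~\ref{lm:dict} with $\theta=-1$, the problem given by $C\sigma^d\one-g-\one$ has $E$ solutions.

c) We may take $g$ to be a gradient mapping. Since $\sigma^d\one=\nabla(\sigma^m/m)$, the tensor in b) can then be chosen symmetric. The same holds for the problem $\one-g-C\sigma^d\one$, which is $\D_0$ and has $E+1$ solutions for large $C$.\qed
\end{proof}

\begin{remark}
Strictly copositive tensors and strictly semi-positive tensors have positive diagonals \cite{song}, and both classes contain all tensors with positive entries. Hence, $E(m,n)$ is the exact maximum for the $\D_0$ problems in either class. Moreover, regular solutions persist under perturbation, so no TCP, whether $\D_0$ or not, has more than $E(m,n)+1$ regular solutions.
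\end{remark}

The smallest odd case in which $n>2$ can be checked by hand.

\begin{example}
For $m=n=3$, Theorem~\ref{thm:main} gives the maximum $12$, whereas $1+S(3,3)=14$ and the bound of \cite{hist} is $27$. Let
\[
X=12x_1-118x_2+12x_3,\qquad Y=-11x_1-11x_2+15x_3,\qquad Z=10\sigma,
\]
and $f=(1-X^2,\ 1-Y^2,\ 1+X^2+Y^2-3Z^2)$. In the coordinates $(X/Z,Y/Z)$, the simplex becomes the triangle with vertices $(1.2,-1.1)$, $(-11.8,-1.1)$ and $(1.2,1.5)$. Its interior contains the square $[-1,1]^2$. The twelve solutions are $0$, $e_1/12$ and the following ten points:
\begin{center}
\begin{tabular}{c|l|c}
support & \multicolumn{1}{c|}{$(X,Y,Z)$} & number\\ \hline
$\{1,2\}$ & $(\pm1,\,-1,\,10/11)$ & 2\\
$\{1,3\}$ & $(1,\,\pm1/\sqrt{12},\,5/6)$ & 2\\
$\{2,3\}$ & $(5-6.3z,\,1,\,z)$, where $36.69z^2-63z+27=0$ & 2\\
$\{1,2,3\}$ & $(\pm1,\,\pm1,\,1)$ & 4
\end{tabular}
\end{center}
\end{example}

\subsection{Positive Definite Tensors}

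A tensor $\A$, not necessarily symmetric, is \textit{positive definite} if $\sum_ix_i(\A x^d)_i>0$ for all $x\in\R^n\setminus\{0\}$. This forces $m$ to be even. For $m=2$, the problem then has exactly one solution \cite{cottle}. For $m\geq4$, the bound $E(m,n)$ of Theorem~\ref{thm:main}\,b) applies, and it is sharp up to a constant factor.

\begin{theorem}\label{thm:pd}
Let $m\geq4$ be even. There is a nonempty open set of pairs $(\A,q)\in\G\times\R^n$, with $\A$ positive definite, for which the number of solutions is at least
\[
(m-2)m^{n-2}>\frac{(m-1)(m-2)}{m^2}\,E(m,n)\geq\frac38\,E(m,n).
\]
\end{theorem}

\begin{proof}
The displayed inequalities follow from $E(m,n)<m^n/(m-1)$. Write $z=x_n$ and let $h(\rho):=\prod_{l=0}^{d-1}(\rho-l/(d-1))$. Then $h(0)=h(1)=0$ and, as $d$ is odd, $h'(0)>0$ and $h'(1)>0$. Put
\begin{align*}
f_1&:=x_1\prod_{l=1}^{d-1}(s_{n-1}-lz)+\varepsilon_1x_1^d,\\
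f_i&:=\varepsilon_iP_i(x_i,z)-\widetilde h(x_i,s_{i-1})\qquad(1<i<n),\\
f_n&:=z^d-1,
\end{align*}
where $P_i(u,z):=(u-\alpha_iz)(u-mz)(u+z)^{d-2}$ and the parameters $\alpha_i,\varepsilon_i>0$ are to be chosen. Thus, $f=g-e_n$ for an $n$-tuple $g$ of forms of degree $d$.

We first construct solutions for $\varepsilon_1=0$. Take $z=1$ and $s_{n-1}\in[d-1]$, so that $f_1=f_n=0$. For $i=n-1,\dots,2$ in turn, we choose $\rho_i\in[0,1)$ and set $x_i=\rho_is_i$ and $s_{i-1}=(1-\rho_i)s_i$. At stage $i$, the earlier choices have produced finitely many values of $s_i$, all in $(0,m)$. Take $\alpha_i>0$ smaller than all of them, so that $P_i(0,1)>0>P_i(s_i,1)$. By \eqref{eq:tilde}, the equation $f_i=0$ reads
\[
s_i^d\,h(\rho_i)=\varepsilon_iP_i(s_i\rho_i,1).
\]
For small $\varepsilon_i>0$, it has $d$ simple roots close to those of $h$. At the root near $0$ one has $h>0$, and at the root near $1$ one has $h<0$. Hence, all $d$ roots lie in $(0,1)$. The choice $\rho_i=0$ is also allowed, since it gives $x_i=0$ and $f_i>0$. So there are $m$ choices at each stage. Setting $x_1=s_1>0$ at the end, we obtain $(m-2)m^{n-2}$ solutions.

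These solutions are regular. Indeed, on the support of one of them, use as coordinates $z$, $s_{n-1}$ and the nonzero ratios $\rho_i$ in decreasing order of $i$. List the equations as $f_n$, $f_1$ and the corresponding $f_i$. At the solution, the Jacobian matrix is then triangular with nonzero diagonal. Consequently, the solutions persist for a small $\varepsilon_1>0$, which we now fix.

Next, order the variables as $z,x_1,\dots,x_{n-1}$. We claim that $x_ig_i(x)>0$ whenever $x_i$ is the first nonzero coordinate of $x\in\R^n$ in this order. Indeed, $x_ig_i(x)$ then equals
\[
z^m\ \ (i=n),\qquad x_1^2s_{n-1}^{m-2}+\varepsilon_1x_1^m\ \ (i=1),\qquad \varepsilon_ix_i^m\ \ (1<i<n).
\]
Let $W_i$ be the subspace on which the variables preceding $x_i$ vanish. We choose weights $\omega_i>0$, starting from the last variable, so that the sum of $\omega_jx_jg_j$ over $x_i$ and the variables following it is positive on $W_i\setminus\{0\}$. Suppose that the weights of the variables following $x_i$ have been chosen, and let $F$ be their part of the sum. On the unit sphere of $W_i$, the function $x_ig_i$ is nonnegative and vanishes only where $x_i=0$, and $F$ is positive at those points. By compactness, as in Finsler's lemma, $\omega_ix_ig_i+F$ is positive on this sphere for large $\omega_i$.

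In the end, $\sum_i\omega_ix_ig_i$ is positive on $\R^n\setminus\{0\}$. So $(\omega_1f_1,\dots,\omega_nf_n)$ is given by a positive definite tensor, and it has the same regular solutions as $f$. Both properties are stable under small perturbations, and $\G$ is open and dense.\qed
\end{proof}

\section{Finite Solution Sets of Problems That Are Not $\D_0$}\label{sec:finite}

Denote by $F(m,n)$ the largest cardinality of a finite solution set of a TCP of order $m$ and dimension $n$. It is classical that isolated real zeros need not obey B\'ezout's bound when the equations have different degrees, see \cite[Chapter~13]{fulton}. We show that the bound $m^n$ fails for TCPs, although all components have the same degree. In the construction, each of many variables imposes an inequality on a parameter, and still has $m$ possible values when that inequality is strict.

\begin{theorem}\label{thm:finite}
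For all $m\geq3$ and $n\geq56$, one has
\[
2^{\lfloor(n-1)/55\rfloor}\,m^{n-1}\ \leq\ F(m,n)\ \leq\ (2m-1)^n.
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. Let $x$ be an isolated solution with support $I$, and let $J=\{j:f_j(x)=0\}\supseteq I$. All points close to $x$ in the algebraic set $\{y\in\R^I:f_j(y)=0,\ j\in J\}$ are solutions. Hence, $x$ is isolated in this set. By Milnor's theorem \cite{milnor}, a subset of $\R^k$, $k\geq1$, defined by equations of degree at most $d$ has at most $d(2d-1)^{k-1}\leq(2d-1)^k$ connected components. Summing over the pairs $I\subseteq J$, we get
\[
F(m,n)\leq\sum_{k=0}^n\binom nk2^{n-k}(2d-1)^k=(2m-1)^n.
\]

For the lower bound, put $\kappa=\lfloor m/2\rfloor$ and
\[
h(\rho):=\rho(1-\rho)^{m-2\kappa}\prod_{l=1}^{\kappa-1}(\rho-l/\kappa)^2.
\]
This polynomial has degree $d$, is nonnegative on $[0,1]$, and has $\kappa$ distinct zeros in $[0,1)$. For small $c>0$, the equation $h=c$ has $d$ solutions in $(0,1)$: one near each simple zero and two near each double zero of $h$.

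Put $\nu=\lfloor d/2\rfloor\geq1$ and consider the univariate polynomials
\[
\mu_j(t):=\prod_{l=(j-1)\nu+1}^{j\nu}(t-l+1)(t-l)\quad(j\in[53]),\qquad \mu_{54}(t):=53\nu-t.
\]
Their degrees are at most $d$. On each interval $(l-1,l)$ with $l\in[53\nu]$, one of them is negative. It follows that
\[
\{t\geq0:\mu_1(t)\geq0,\dots,\mu_{54}(t)\geq0\}=\{0,1,\dots,53\nu\}=:\Gamma.
\]
At each point of $\Gamma$, at most two of the $\mu_j$ vanish.

Let $p=\lfloor(n-1)/55\rfloor\geq1$ and $r=n-p$. We name the variables $x_1,\dots,x_r$ and $t=(t_1,\dots,t_p)$. Since $r-1\geq54p$, we can list the $54p$ polynomials $\mu_j(t_k)$, followed by copies of the constant $1$, as $\ell_2(t),\dots,\ell_r(t)$. Define
\begin{align*}
f_1&:=s_r^d-1,\\
f_i&:=\varepsilon_is_r^d\,\ell_i(t/s_r)-\widetilde h(x_i,s_{i-1}) &&(2\leq i\leq r),\\
f_i&:=1-s_r^d &&(r<i\leq n),
\end{align*}
with parameters $\varepsilon_i>0$. Each component is a form of degree $d$ plus a constant, so $f$ defines a TCP.

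At a solution, $f_1\geq0$ and $f_n\geq0$ give $s_r=1$. Conversely, $s_r=1$ makes $f_1$ and all $f_i$ with $i>r$ vanish. Since $\widetilde h\geq0$ on $\R^2_+$, the inequalities $f_i\geq0$ force $\ell_i(t)\geq0$ for $2\leq i\leq r$. Hence, $t\in\Gamma^p$.

Fix $t\in\Gamma^p$ and determine $x_r,\dots,x_2$ in turn, starting from $s_r=1$ and ending with $x_1=s_1$. If $s_i=0$, then $x_i=0$. If $s_i>0$, write $x_i=\rho_is_i$ with $\rho_i\in[0,1]$. By \eqref{eq:tilde}, the conditions $f_i\geq0$ and $x_if_i=0$ hold if and only if
\begin{equation}\label{eq:choice}
\rho_i=0\qquad\text{or}\qquad h(\rho_i)=\varepsilon_i\ell_i(t)/s_i^d.
\end{equation}
There are finitely many possibilities at each stage, so $\Sol(f)$ is finite.

We count only the solutions with all $\rho_i<1$, for which all $s_i$, $i\in[r]$, are positive. Choose $\varepsilon_r,\dots,\varepsilon_2$ in this order. At stage $i$, only finitely many pairs $(t,s_i)$ occur. We can therefore take $\varepsilon_i$ so small that \eqref{eq:choice} has $m$ solutions in $[0,1)$ whenever $\ell_i(t)>0$. If $\ell_i(t)=0$, it has $\kappa$ solutions in $[0,1)$. For each $t\in\Gamma^p$, the latter case occurs for at most $2p$ indices $i$. Consequently,
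\[
\#\Sol(f)\geq(53\nu+1)^p\,\kappa^{2p}\,m^{r-1-2p}
=\left(\frac{(53\nu+1)\kappa^2}{m^3}\right)^{p}m^{n-1}.
\]
For $m=3$, the fraction equals $54/27=2$. For $m\geq4$, one has $\nu\geq m/4$ and $\kappa\geq2m/5$, so the fraction exceeds $53/25>2$.\qed
\end{proof}

\section*{Conclusions}

We determined all possible numbers of solutions to $\D_0$ tensor complementarity problems, together with the maximum number of symmetric Nash equilibria of generic symmetric games. Strict copositivity lowers the maximum number of solutions by exactly one. Positive definiteness lowers it by at most a bounded factor for even $m\geq4$. Without the $\D_0$ condition, finite solution sets can be exponentially larger. Two questions are not settled here: whether the maximum for odd order is attained by symmetric tensors, and what the exact growth rate of $F(m,n)$ is.

\begin{thebibliography}{99}

\bibitem{altenberg} Altenberg, L.: Proof of the Feldman--Karlin conjecture on the maximum number of equilibria in an evolutionary system. Theor. Popul. Biol. \textbf{77}, 263--269 (2010)

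\bibitem{bai} Bai, X.-L., Huang, Z.-H., Wang, Y.: Global uniqueness and solvability for tensor complementarity problems. J. Optim. Theory Appl. \textbf{170}, 72--84 (2016)

\bibitem{celik} \c{C}elik, T.\"O., Isoldi, V.A., Portakal, I., Zucal, G.: Stable coexistence in ecologies and games. arXiv:2609.09286

\bibitem{che} Che, M., Qi, L., Wei, Y.: Positive-definite tensors to nonlinear complementarity problems. J. Optim. Theory Appl. \textbf{168}, 475--487 (2016)

\bibitem{cottle} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

\bibitem{cox} Cox, D., Little, J., O'Shea, D.: Using Algebraic Geometry, 2nd edn. Springer, New York (2005)

\bibitem{fulton} Fulton, W.: Intersection Theory, 2nd edn. Springer, Berlin (1998)

\bibitem{gokhale} Gokhale, C.S., Traulsen, A.: Evolutionary games in the multiverse. Proc. Natl. Acad. Sci. USA \textbf{107}, 5500--5504 (2010)

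\bibitem{gowda} Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. \textbf{13}, 227--241 (2017)

\bibitem{han} Han, T.A., Traulsen, A., Gokhale, C.S.: On equilibrium properties of evolutionary multi-player games with random payoff matrices. Theor. Popul. Biol. \textbf{81}, 264--272 (2012)

\bibitem{hieu2019} Hieu, V.T.: On the $R_0$-tensors and the solution map of tensor complementarity problems. J. Optim. Theory Appl. \textbf{181}, 163--183 (2019). arXiv:1807.00320

\bibitem{hist} Hieu, V.T., Iusem, A.N., Schm\"olling, P.H., Takeda, A.: Univariate representations of solutions to generic polynomial complementarity problems. arXiv preprint (October 2024)

\bibitem{huangqi} Huang, Z.-H., Qi, L.: Tensor complementarity problems---Part I: Basic theory. J. Optim. Theory Appl. \textbf{183}, 1--23 (2019)

\bibitem{ickstadt} Ickstadt, C., Theobald, T., von Stengel, B.: Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878

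\bibitem{kayser} Kayser, L., Kocutar, J., Verdonck, M.: Nash discriminants and the maximum number of Nash equilibria of binary games. arXiv:2612.50105

\bibitem{mckelvey} McKelvey, R.D., McLennan, A.: The maximal number of regular totally mixed Nash equilibria. J. Econom. Theory \textbf{72}, 411--425 (1997)

\bibitem{milnor} Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. \textbf{15}, 275--280 (1964)

\bibitem{palpandi} Palpandi, K., Sharma, S.: Tensor complementarity problems with finite solution sets. J. Optim. Theory Appl. \textbf{190}, 951--965 (2021)

\bibitem{qihuang} Qi, L., Huang, Z.-H.: Tensor complementarity problems---Part II: Solution methods. J. Optim. Theory Appl. \textbf{183}, 365--385 (2019)

\bibitem{song} Song, Y., Qi, L.: Tensor complementarity problem and semi-positive tensors. J. Optim. Theory Appl. \textbf{169}, 1069--1078 (2016)

\end{thebibliography}
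\end{document}
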